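\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for classical solutions of nonholonomic
systems with time-varying feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuyev and Grushkovskaya proved that classical solutions of a driftless
control-affine system with fast oscillating feedback converge to the origin
from nearby initial states. Their theorem assumes that the closed-loop vector
fields are of class $C^2$ and vanish at the origin, and that the increment of a
positive definite function over one period has a negative definite leading term
which dominates the remainder. We give a shorter proof under the same
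assumptions. The a priori estimates of the original argument are replaced by
the fact that the period map takes connected sets to connected sets. This also
identifies a region of attraction that is independent of the period. As an
illustration, we verify all the assumptions for a feedback law for the Brockett
integrator.
\end{abstract}

\section{INTRODUCTION}

Let $f_1,\dots,f_m$ be smooth vector fields in a domain $D\subset\mathbb R^n$
containing the origin, with $f_1(0),\dots,f_m(0)$ linearly independent. They
define the control system
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D,\quad u\in\mathbb R^m,\quad m<n.
\end{equation}
Brockett's obstruction~\cite{Bro} rules out asymptotic stabilization
of~\eqref{sys} by smooth static feedback. Coron~\cite{Cor} showed that
time-periodic feedback succeeds under the Lie algebra rank condition.

In~\cite{Zu16,GZ23}, explicit oscillating controllers are analyzed for sampled
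solutions, along which the control amplitudes are frozen during each period.
The same notion of solution is used in the recent work~\cite{GHZ} on
hyperexponential decay, and sampled and continuously updated controllers are
compared experimentally in~\cite{ZGE}. For classical solutions, sufficient
conditions for convergence are given by the main theorem of Zuyev and
Grushkovskaya~\cite{ZG}. Their proof confines the trajectories by means of
Lipschitz constants, bounds on the inputs, and the Gr\"onwall--Bellman
inequality. It then excludes a positive limit of the Lyapunov function by
contradiction.

The purpose of this note is to prove that theorem without these estimates. Only
the states at multiples of the period have to be confined, and connectedness
confines them. The ingredients are classical, and the contribution is the
shorter proof. Lyapunov functions that decrease only along a sequence of times
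are studied by Aeyels and Peuteman~\cite{AP}. For Lyapunov's method for maps,
see~\cite{KB,LaS}. Connected sublevel sets are a familiar device for estimating
the basin of a fixed point; see, e.g.,~\cite{BKBG,Gie}. No stability theorem
from these works is invoked, and no lemma from~\cite{ZG}.

Section~\ref{design} recalls the controllers and contains the theorem and its
proof. Section~\ref{case} treats an example, on which the proof does not
depend. Section~\ref{concl} closes with some comments.

\section{CONTROL DESIGN}\label{design}

We use the controllers of~\cite{ZG}. Write $L_fV=\nabla V\,f$ and
$[f,g]=\frac{\partial g}{\partial x}f-\frac{\partial f}{\partial x}g$. Let $S$
be a set of $n-m$ index pairs $I=(ij)$ such that $f_1,\dots,f_m$ and the
brackets $[f_i,f_j]$, $(ij)\in S$, span $\mathbb R^n$ at every point of $D$.
Choose a gain $\gamma>0$, a period $\varepsilon>0$, and distinct positive
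integers $\varkappa_I$. For $I=(ij)\in S$, put
\begin{equation}\label{phi}
\phi_i^{I,\varepsilon}(t)=2\sqrt{\frac{\pi\varkappa_I}{\varepsilon}}
\cos\frac{2\pi\varkappa_It}{\varepsilon},\qquad
\phi_j^{I,\varepsilon}(t)=2\sqrt{\frac{\pi\varkappa_I}{\varepsilon}}
\sin\frac{2\pi\varkappa_It}{\varepsilon},
\end{equation}
and $\phi_k^{I,\varepsilon}=0$ for $k\notin\{i,j\}$. The feedback
$u_k=v_k^0(x)+\gamma\sum_{I\in S}v_k^I(x)\phi_k^{I,\varepsilon}(t)$
turns~\eqref{sys} into the $\varepsilon$-periodic system
\begin{equation}\label{cl}
\dot x=g_0(x)+\gamma\sum_{I\in S}\sum_{k=1}^m g_k^I(x)\phi_k^{I,\varepsilon}(t),
\qquad g_0=\sum_{k=1}^m v_k^0f_k,\quad g_k^I=v_k^If_k.
\end{equation}

We need one textbook fact. If the right-hand side of a differential equation is
continuous on an open set and its Cauchy problems have unique solutions, then
the solution $X(t,\xi)$ with $X(0,\xi)=\xi$ is jointly continuous in $(t,\xi)$
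wherever it is defined~\cite[Chap.~V, Theorem~2.1]{Har}. This applies
to~\eqref{cl} when $g_0$ and $g_k^I$ are of class $C^1$.

For a function $V\in C^2(D)$, set
\begin{equation}\label{W}
W=L_{g_0}V+\gamma^2\sum_{I=(ij)\in S}L_{[g_i^I,g_j^I]}V.
\end{equation}
As in~\cite{ZG}, the remainder $r$ is the function determined by the identity
\begin{equation}\label{r}
V(X(\varepsilon,\xi))-V(\xi)
=\varepsilon W(\xi)+\varepsilon^{3/2}r(\xi,\varepsilon,\gamma).
\end{equation}
A bound on $r$ over a compact set $D'\subset D$ presupposes that the solutions
starting in $D'$ exist in $D$ for $0\le t\le\varepsilon$. For small
$\varepsilon$ this is automatic. Indeed, on a compact neighborhood of $D'$ in
$D$ the speed in~\eqref{cl} is $O(\varepsilon^{-1/2})$, so a solution travels
only $O(\sqrt\varepsilon)$ in one period and cannot leave that neighborhood.

The following is the main theorem of~\cite{ZG} (Theorem~2.2 of the arXiv
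version, called Theorem~1 in its text), with the neighborhood and the range of
$\varepsilon$ made explicit.

\begin{theorem}\label{main}
Let $V$, $g_0$, and all $g_k^I$ be of class $C^2$ in $D$, let $\gamma>0$, and
let $D'\subset D$ be a compact set with $0\in\operatorname{int}D'$. Assume that
\begin{itemize}
\item[i)] $V(0)=0$, and $V>0$ on $D'\setminus\{0\}$;
\item[ii)] $W(0)=0$, and $W<0$ on $D'\setminus\{0\}$;
\item[iii)] for some $\bar\varepsilon,c_r>0$, the inequality
$|r(\xi,\varepsilon,\gamma)|\le-c_rW(\xi)$ holds whenever $\xi\in D'$ and
$0<\varepsilon\le\bar\varepsilon$;
\item[iv)] $g_0$ and all $g_k^I$ vanish at the origin.
\end{itemize}
Put $d=\min_{\partial D'}V>0$, and let $U$ be the connected component of the
open set $\{x\in D: V(x)<d\}$ that contains $0$. Then, for every
$\varepsilon\in(0,\bar\varepsilon]$ with $\varepsilon<c_r^{-2}$, each solution
of~\eqref{cl} with $x(0)\in U$ exists for all $t\ge0$ and tends to $0$ as
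$t\to+\infty$. In particular, since $U$ is open, this holds for all $x(0)$ in a
ball $B_\delta(0)\subset D'$ whose radius does not depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Fix such an $\varepsilon$, and put $P(\xi)=X(\varepsilon,\xi)$ and
$\lambda=\varepsilon(1-c_r\sqrt\varepsilon)>0$. The map $X$ is continuous on
the compact set $[0,\varepsilon]\times D'$, and $X(t,0)=0$ by~iv).
By~\eqref{r}, ii), and~iii),
\begin{equation}\label{dec}
V(P(\xi))\le V(\xi)-\lambda|W(\xi)|\qquad\text{for all }\xi\in D'.
\end{equation}

The connected set $U$ contains $0$ and misses $\partial D'$, where $V\ge d$.
Hence $U\subset D'$. Its image $P(U)$ is connected, contains $P(0)=0$, and lies
in $\{V<d\}$ by~\eqref{dec}. Hence $P(U)\subset U$.

Thus, for $x(0)\in U$, all iterates $x^j=P^j(x(0))$ lie in $D'$. By
periodicity, the solution is given for all $t\ge0$ by
$x(j\varepsilon+s)=X(s,x^j)$, $0\le s\le\varepsilon$. Summing~\eqref{dec} gives
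$\lambda\sum_{j\ge0}|W(x^j)|\le V(x^0)$. So every accumulation point of $(x^j)$
in the compact set $D'$ is a zero of $W$, and $x^j\to0$ by~ii). Since $X$ is
uniformly continuous, $X(s,x^j)\to X(s,0)=0$ uniformly in
$s\in[0,\varepsilon]$, that is, $x(t)\to0$.
\end{proof}

\begin{remark}
Inequality~\eqref{dec}, which is immediate from~iii), is also used
in~\cite{ZG}. The saving lies in the other steps. We never ask whether $x(t)$
stays in $D'$ between multiples of $\varepsilon$, because~iii) is not applied
at those times. The growth estimate of~\cite{ZG} and the restrictions it places
on $\varepsilon$ therefore disappear. We also do not need an entire sublevel
set of $V$ to lie in $D'$. Finally, quoting the local Lyapunov theorem for the
map $P$ would only give a radius $\delta$ that may depend on $\varepsilon$.
Connectedness gives one set $U$ for all admissible $\varepsilon$.
\end{remark}

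\begin{remark}
For the same values of $\varepsilon$, the origin is also Lyapunov stable. Given
$\eta>0$, choose a closed ball $B\subset D'$ centered at $0$ such that
$\|X\|<\eta$ on $[0,\varepsilon]\times B$. The proof, with $B$ in place of
$D'$, gives a neighborhood of $0$ inside $B$ that $P$ maps into itself.
Solutions starting there satisfy $\|x(t)\|<\eta$ for all $t\ge0$.
\end{remark}

\section{CASE STUDY}\label{case}

We check conditions i)--iv) for a feedback law for the Brockett integrator.
This is system~\eqref{sys} with $D=\mathbb R^3$, $f_1=(1,0,-x_2)^\top$, and
$f_2=(0,1,x_1)^\top$. Take $S=\{(12)\}$ and $\varkappa_{(12)}=1$, drop the
superscripts in~\eqref{phi}, and set
\begin{equation}\label{ex}
u_1=-x_1+\gamma|x_3|^3\phi_1(t),\qquad u_2=-x_2-\gamma x_3^3\phi_2(t).
\end{equation}
The fields $g_0=-(x_1,x_2,0)^\top$, $g_1=|x_3|^3f_1$, and $g_2=-x_3^3f_2$ are
of class $C^2$ and satisfy~iv). With $\rho^2=x_1^2+x_2^2$, let
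\[
V=\tfrac14\rho^4+\tfrac17|x_3|^7,\qquad D'=\{V\le H^7/7\},\qquad
\text{where } H>0,\quad 3\gamma^2H^5<1.
\]
Since $[g_1,g_2]=|x_3|^5(3x_1,3x_2,-2x_3)^\top$, we obtain
\[
W=-(1-3\gamma^2|x_3|^5)\rho^4-2\gamma^2x_3^{12}.
\]
On $D'$ we have $|x_3|\le H$, so $-W\ge cN$ there, where $N=\rho^4+x_3^{12}$
and $c>0$ is a constant. Conditions~i) and~ii) follow.

To verify~iii), we combine a count of weighted degrees, as in homogeneous
feedback design~\cite{MM}, with the integration by parts used in Lie bracket
averaging~\cite{KJ,DSEJ}. The plane $x_3=0$ is invariant, so each solution
stays in one of the half-spaces $\pm x_3\ge0$. There $V$ is a polynomial, and
the operators $L_k=L_{g_k}$ are
\[
L_0=-x_1\partial_1-x_2\partial_2,\qquad
L_1=\pm x_3^3(\partial_1-x_2\partial_3),\qquad
L_2=-x_3^3(\partial_2+x_1\partial_3).
\]
Let $\mathcal P$ be the span of the monomials $x_1^{a_1}x_2^{a_2}x_3^{a_3}$
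with $3a_1+3a_2+a_3\ge12$. It contains $N$, $L_0V$, $L_1V$, and $L_2V$, and
each $L_k$ maps it into itself. As $|x_1|,|x_2|\le N^{1/4}$ and
$|x_3|\le N^{1/12}$, every $p\in\mathcal P$ is $O(N)$ on bounded sets.

For small $\varepsilon$, the solutions $x(t)=X(t,\xi)$ with $\xi\in D'$ and
$0\le t\le\varepsilon$ lie in a fixed ball. Hence
$\frac{d}{dt}p(x(t))=O(\varepsilon^{-1/2}N(x(t)))$ for each $p\in\mathcal P$.
Here and below, the constants do not depend on $\xi$, $t$, or $\varepsilon$.
Taking $p=N$ and applying Gr\"onwall's inequality gives $N(x(t))=O(N(\xi))$,
and then
\begin{equation}\label{freeze}
p(x(t))=p(\xi)+O(\sqrt\varepsilon\,N(\xi))\qquad\text{for each }p\in\mathcal P.
\end{equation}
The functions $\Phi_k(t)=\int_0^t\phi_k(s)\,ds$ are $O(\sqrt\varepsilon)$ and
vanish at $t=0$ and $t=\varepsilon$. Integration by parts yields
\[
V(x(\varepsilon))-V(\xi)=\int_0^\varepsilon\Bigl(L_0V
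-\gamma\sum_{k=1}^2\Phi_kL_0L_kV
-\gamma^2\sum_{k,l=1}^2\Phi_k\phi_l\,L_lL_kV\Bigr)dt,
\]
with the Lie derivatives evaluated at $x(t)$. The middle term contributes
$O(\varepsilon^{3/2}N(\xi))$. By~\eqref{freeze}, replacing $x(t)$ by $\xi$ in
the other terms causes an error of the same order. Moreover,
\[
\int_0^\varepsilon\Phi_k\phi_k\,dt=0,\qquad
\int_0^\varepsilon\Phi_1\phi_2\,dt=-\int_0^\varepsilon\Phi_2\phi_1\,dt=\varepsilon,
\qquad L_1L_2V-L_2L_1V=L_{[g_1,g_2]}V.
\]
The increment of $V$ therefore equals
$\varepsilon W(\xi)+O(\varepsilon^{3/2}N(\xi))$. Since $N\le-W/c$ on $D'$, this
proves~iii).

The function $V$ is convex, so $U=\{V<H^7/7\}$. Theorem~\ref{main} now gives
the following result: \emph{if $\gamma,H>0$ satisfy $3\gamma^2H^5<1$ and
$\varepsilon$ is small enough, depending on $\gamma$ and $H$, then the
feedback~\eqref{ex} drives every classical solution with $V(x(0))<H^7/7$ to the
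origin as $t\to+\infty$.}

\section{CONCLUSIONS AND FUTURE WORK}\label{concl}

The main theorem of~\cite{ZG} follows from the invariance of one connected set
under the period map, a telescoping sum, and continuous dependence on the
initial state. The proof does not use the trigonometric form of the inputs or
the formula for $W$. These enter when the assumptions are verified, as in
Section~\ref{case}.

The argument does use uniqueness of solutions. We therefore make no claim about
non-Lipschitz amplitudes, such as those that the square-root design
of~\cite[Theorem~2.3]{ZG} can produce. Convergence of all classical solutions
for such controllers is a natural subject for further study.

\end{document}
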